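# COLUMN GENERATION WITH A FIXED BARRIER PARAMETER

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a finite column generation algorithm for a differentiable, strictly concave objective with compact level sets and strictly feasible linear constraints. Its columns maximize barrier functions formed from subsets of the constraints, and the barrier parameter is never reduced. For a quadratic objective, the final convex combination of columns is the exact optimum, whatever the parameter. On $\mathbb R^n$, $n\ge3$, this property characterizes the objectives whose level surfaces are concentric homothetic ellipsoids. For an objective with condition number $\kappa$, the error is at most $(\sqrt\kappa-1)^2/(\kappa+\sqrt\kappa)$ times the mean duality gap of the columns, and this factor is sharp. For a self-concordant objective, the error is at most a constant times the square of that gap. Neither constant depends on the constraints. No polynomial bound on the number of pivots is claimed.

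---

Consider the nonlinear program (NLP)

$$\text{maximize } f(x),\quad x\in X, \tag{1}$$

subject to

$$g_i(x)\le 0\quad\text{for } i=1,\dots,m. \tag{2}$$

Here $X\subset\mathbb R^n$ is open and convex, $f$ is differentiable and strictly concave, and the sets $\{x\in X\mid f(x)\ge t\}$ are compact. A point $x^0\in X$ with every $g_i(x^0)<0$ is given. Until Theorem 9 the constraints are linear, $g_i(x)=a_i\cdot x-b_i$. The optimal solution is denoted by $x^*$.

Murphy [9] proposed generating the columns of a restricted master by maximizing penalty functions that contain only some of the constraints. He remarked that the convex combination found by the master might be closer to optimal than the penalty maximizer itself. We ask how large this gain can be. In particular, can the combination be optimal when every column is far from optimal? We show that it can, provided that a column is kept only while all the constraints that generated it remain binding. We state the algorithm first, compare it with earlier methods, and then give the proofs.

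## Statement of the Algorithm

Fix any $r>0$. For $I\subset\{1,\dots,m\}$, let $y^I$ maximize

$$f(x)+r\sum_{i\in I}\ln(-g_i(x)). \tag{3}$$

The maximizer exists because $-f$ is closed and grows at least linearly. It may violate constraints outside $I$, and $y^\emptyset$ is the unconstrained maximizer. We have

$$g_i(y^I)<0\ \text{ for } i\in I,\qquad \nabla f(y^I)=\sum_{i\in I}\pi_i^I\nabla g_i(y^I),\qquad \pi^I\ge0, \tag{4}$$

where $\pi^I_i=0$ for $i\notin I$. The duality gap of the column is $\gamma^I=-\pi^I\cdot g(y^I)$, which equals $|I|r$ for (3).

**Definition 1** A convex combination $\hat x=\sum_I W_Iy^I$ is a *complementary mixture* if it satisfies (2) and

$$g_i(\hat x)=0\quad\text{whenever } i\in I \text{ and } W_I>0. \tag{5}$$

Its *mean gap* is $\gamma=\sum_IW_I\gamma^I$.

The algorithm finds such a mixture. It maintains a list $(i_1,\dots,i_t)$ of distinct indices. Put $J_0=\emptyset$ and $J_j=\{i_1,\dots,i_j\}$. The restricted master (RM) is the system

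$$g_i(x^0)u+\sum_{j=0}^t g_i(y^{J_j})w_j+s_i=0\quad\text{for } i=1,\dots,m, \tag{6}$$

$$u+\sum_{j=0}^t w_j=1,\qquad u,w,s\ge0, \tag{7}$$

from which the slacks $s_i$ with $i\in J_t$ are deleted. Thus RM has $m+1$ equations and $m+2$ variables. It needs no objective row.

Begin with the empty list and the basis $u,s_1,\dots,s_m$. At each iteration, pivot the single nonbasic variable into the basis. Ties are resolved lexicographically, as though the right side of row $i$ were $\eta^i$ for a small $\eta>0$. The leaving variable determines the next step.

(a) If $u$ leaves, stop with $\hat x=\sum_jw_jy^{J_j}$.

(b) If $s_i$ leaves, append $i$ to the list and generate the column for the new last set.

(c) If $w_t$ leaves and $t\ge1$, drop its column, remove $i_t$ from the list, and restore the slack of row $i_t$.

(d) If $w_j$ leaves and $0<j<t$, interchange $i_j$ and $i_{j+1}$, and replace column $j$ by the column for the new $J_j$.

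We show below that $w_0$ never leaves.

## Comments on the Algorithm

The algorithm stops with $\gamma\le nr$. No subproblem has more than $n$ constraints, and RM never has more than $n+2$ nonslack columns. The usual barrier estimate [4] bounds the error by the duality gap, and this is of the right order in general. For a complementary mixture we obtain the following.

| Assumption on $-f$ | Bound on $f(x^*)-f(\hat x)$ |
|---|---|
| No further assumption | $\gamma$ |
| $\mu$-strongly convex on $\mathbb R^n$ with $\kappa\mu$-Lipschitz gradient | $\dfrac{(\sqrt\kappa-1)^2}{\kappa+\sqrt\kappa}\,\gamma$ |
| Self-concordant with constant $\sigma$ | $9\sigma^2\gamma^2$ |
| Quadratic | $0$ |

These bounds hold for every $r$, without strict complementarity or linear independence of the active constraints. Their proofs, and the proof of termination, use only (4). Another barrier, or a different parameter in each subproblem, may therefore be used.

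Murphy's original rule need not gain anything. It penalizes all rows within a fixed $\epsilon$ of binding. Take $f(x)=-(x+1)^2/2$, the constraint $x\ge0$, and $0<x^0<\epsilon$. The constraint is then always penalized, every barrier column is positive, and the master merely selects the best column.

The established way to improve barrier solutions is extrapolation in $r$ [4]; see [1, 6] for recent work on extrapolation. Degeneracy can make the distance from the barrier maximizer to $x^*$ of order $\sqrt r$ [16], and no fixed extrapolation formula removes this effect uniformly. To see this, take $f(x)=-(x+\tau\sqrt r)^2/2$ with $\tau>0$ and $x\ge0$, so that $x^*=0$. Combining the barrier maximizers at parameters $\rho_jr$, with fixed coefficients $c_j$ summing to one, gives

$$\frac{\sqrt r}{2}\Big(\sum_jc_j\sqrt{\tau^2+4\rho_j}-\tau\Big).$$

The expression in parentheses is analytic in $\tau$ and is not even, so it is nonzero for some $\tau>0$. A complementary mixture solves all these problems exactly.

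Finite termination procedures for interior methods, such as Ye's [17], wait until the gap is below a threshold that depends on the data. Modified barrier methods [12] can keep the parameter fixed, but they update multipliers inside the subproblem. Here there is no threshold, and the subproblem receives only an index set.

The pivoting technique is classical. Restricted basis entry goes back to Wolfe [15] and the path argument to Lemke [8]. The list operations are those of van der Laan and Talman [7]. The closest results for the quadratic case are those of Cottle [3] and Van der Heyden [14], who solve linear complementarity problems under conditions on their principal subproblems. Ben-Tal and Teboulle [2] prove an inclusion in the opposite direction to ours: a least squares solution lies in the convex hull of exact solutions of subsystems. To our knowledge, the inclusion of $x^*$ in the hull of barrier maximizers, its converse, and the second and third bounds in the table are new.

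Our results concern attainable accuracy. They assume exact subproblem solutions, and we do not claim that the algorithm is faster than reducing $r$. Theorem 8 gives an explicit iteration bound for a variant that averages instead of pivoting, at the price of approximate feasibility. Theorem 9 treats curved constraints, but it is asymptotic and needs a regularity assumption.

## Proof of Convergence

**Theorem 2** The algorithm stops after finitely many pivots with a complementary mixture. At every iteration the vectors $a_i$, $i\in J_t$, are linearly independent, so $t\le n$.

**Proof** Only finitely many columns can occur. For small $\eta>0$, the right side $(\eta,\dots,\eta^m,1)$ therefore lies in no proper subspace spanned by columns. Hence a feasible perturbed RM has rank $m+1$, and at most one variable vanishes in any feasible solution. Its feasible set is bounded by (6) and (7). It is thus a nondegenerate segment, with exactly one variable vanishing at each end. A pivot moves from one end to the other.

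Rules (b), (c) and (d) match an end of the segment of one list with an end of the segment of another. The matching is symmetric, since (b) and (c) reverse each other and (d) reverses itself. The unmatched ends are those with $u=0$ or $w_0=0$.

Suppose $w_0=0$ and $t\ge1$. Every remaining nonslack column has a negative entry in row $i_1$. That row has no slack and has a positive right side, which is impossible. So the only end with $w_0=0$ is the starting point.

The finitely many segments form disjoint paths and cycles, and the algorithm starts at an end of a path. It must reach the other end, where $u=0$. The final basis remains feasible at $\eta=0$. All rows in $J_t$ are binding, and this gives (5).

Finally, a feasible solution of the perturbed RM yields a point $x$ with $a_i\cdot x=b_i+\eta^i$ for $i\in J_t$. A nontrivial relation $\sum_{i\in J_t}\alpha_ia_i=0$ would give $\sum\alpha_i(b_i+\eta^i)=0$. Fix one relation for each dependent index set. None of these finitely many nonzero polynomials vanishes for small $\eta>0$. ∎

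From now on write $\varphi=-f$ and

$$D(x,z)=\varphi(x)-\varphi(z)-\nabla\varphi(z)\cdot(x-z).$$

Given a complementary mixture, let $E$ denote averaging with the weights $W_I$. Write $y=y^I$, $p=\nabla\varphi(y)$ and $\bar p=Ep$. If $W_I>0$, then (4) and (5) give $p\cdot(x-\hat x)=-\pi^I\cdot g(x)$ for every $x$. Taking $x=x^*$ and $x=y$, we find

$$\bar p\cdot(x^*-\hat x)\ge0,\qquad E[p\cdot(y-\hat x)]=\gamma. \tag{8}$$

Let $c=y^\emptyset$. Call $f$ *ellipsoidal* if, for some positive definite $Q$, the gradient $\nabla\varphi(x)$ is a positive multiple of $Q(x-c)$ at every $x\ne c$. On $\mathbb R^n$, $n\ge2$, this says that the level surfaces are the ellipsoids $(x-c)\cdot Q(x-c)=\text{constant}$. Strictly concave quadratics are ellipsoidal.

**Theorem 3** Every complementary mixture satisfies $f(x^*)-f(\hat x)\le\gamma$. If $f$ is ellipsoidal, then $\hat x=x^*$. In that case, for every $r>0$, $x^*$ is a convex combination of at most $n+1$ points $y^I$ whose index sets are nested.

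**Proof** Convexity and (8) give

$$\varphi(x^*)\ge E[\varphi(y)+p\cdot(x^*-y)]\ge E\varphi(y)-\gamma\ge\varphi(\hat x)-\gamma.$$

Let $N$ be the convex cone generated by the $a_i$ with $g_i(\hat x)=0$. If $f$ is ellipsoidal, (4) and (5) show that $Q(c-y^I)\in N$ whenever $W_I>0$. Averaging gives $Q(c-\hat x)\in N$, so $\nabla f(\hat x)\in N$. These are the Kuhn–Tucker conditions at the feasible point $\hat x$. The last assertion follows from Theorem 2. ∎

For the converse we use Blaschke's theorem [5, Section 12.3]. The *shadow boundary* of a convex body in a direction $h$ is the set of its points that lie on supporting planes parallel to $h$. The theorem says that a three-dimensional convex body is an ellipsoid if each of its shadow boundaries lies in a plane.

**Theorem 4** Let $X=\mathbb R^n$, $n\ge3$. Suppose that $x^*$ lies in the convex hull of the maximizers of (3), for every $r>0$ and every strictly feasible system of one or two linear constraints. Then $f$ is ellipsoidal.

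**Proof** Translate so that $c=0$.

*One constraint.* Let $x\ne0$ and $p=\nabla\varphi(x)$, so that $p\cdot x>0$. The point $x$ is optimal under the constraint $p\cdot v\ge p\cdot x$ on the variable $v$. For $\lambda>1$, let $y$ minimize $\varphi(v)$ subject to $p\cdot v\ge\lambda p\cdot x$. Then $p\cdot y=\lambda p\cdot x$ and $\nabla\varphi(y)=\pi p$ with $\pi>0$. Thus $y$ is the barrier maximizer for the first constraint at $r=\pi(\lambda-1)p\cdot x$. By hypothesis $x\in[0,y]$, so $y=\lambda x$. Hence the direction of $\nabla\varphi$ is constant on each open ray from $0$.

The set $C=\{\varphi\le\varphi(0)+1\}$ is a smooth, strictly convex body. Let $\xi(p)$ be its boundary point with outer normal $p\neq0$. The map $\xi$ is continuous. By the preceding paragraph, the points whose gradients are positive multiples of $p$ form the open ray through $\xi(p)$.

*Two constraints.* Let $p(t)=(1-t)p_0+tp_1$, where $p_0,p_1$ are independent and close enough that $p_0\cdot\xi(p(t))>0$ on $[0,1]$. The curve

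$$\zeta(t)=\frac{\xi(p(t))}{p_0\cdot\xi(p(t))}$$

is continuous and injective. We claim that it is a line segment. Otherwise its convex hull has an extreme point $x=\zeta(\tau)$ with $0<\tau<1$. For $0\le\alpha<\tau$, impose the constraints

$$p(\alpha)\cdot v\ge p(\alpha)\cdot x,\qquad p_1\cdot v\ge p_1\cdot x.$$

They are strictly feasible, and the optimum is $x$. The four columns are $0$ and positive multiples of $\zeta(\alpha)$, $\zeta(1)$ and $\zeta(t')$, for some $t'\in(\alpha,1)$. By hypothesis $x$ is a nonnegative combination of the last three vectors. Taking inner products with $p_0$ shows that the coefficients sum to one. Since $x$ is extreme, $t'=\tau$.

The column with both constraints is therefore $\lambda x$ for some $\lambda>0$, and its multipliers are in the ratio $(1-\tau):(\tau-\alpha)$. Its slacks are $(\lambda-1)p(\alpha)\cdot x$ and $(\lambda-1)p_1\cdot x$. Each multiplier times its slack equals $r$, so

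$$(1-\tau)\,p(\alpha)\cdot x=(\tau-\alpha)\,p_1\cdot x.$$

Letting $\alpha\uparrow\tau$ gives $p(\tau)\cdot x=0$, a contradiction. This proves the claim.

*The level surfaces.* Let $V$ be a two-dimensional subspace. By the claim, the image under $\xi$ of each short arc of its unit circle spans a two-dimensional subspace. Overlapping arcs give the same subspace. Hence $\xi(V\setminus\{0\})$ lies in a plane through $0$.

Let $F$ be any three-dimensional subspace, and let $C_F$ be the orthogonal projection of $C$ on $F$. Its shadow boundary in direction $h\in F$ is the projection of $\xi((F\cap h^\perp)\setminus\{0\})$, which lies in a plane through $0$. By Blaschke's theorem $C_F$ is an ellipsoid. The center is the only point common to all the shadow planes of an ellipsoid, so the center is $0$.

The squared support function of $C$ is thus a quadratic form on every $F$. It satisfies the parallelogram law and is therefore a quadratic form on $\mathbb R^n$. So $C=\{x\mid x\cdot Qx\le1\}$ with $Q$ positive definite. The gradient of $\varphi$ is a positive multiple of $Qx$ on the boundary of $C$, and hence along every ray. ∎

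## Proof of the Error Bounds

If $\varphi$ is $1$-strongly convex on $\mathbb R^n$ with $\kappa$-Lipschitz gradient, $\kappa>1$, then

$$D(x,z)\ge\frac12|x-z|^2+\frac{|\nabla\varphi(x)-\nabla\varphi(z)-(x-z)|^2}{2(\kappa-1)}. \tag{9}$$

Taylor, Hendrickx and Glineur [13] prove this together with a converse. Any finite list of points, values and gradients that satisfies (9) for all ordered pairs is interpolated by such a function.

**Theorem 5** Let $X=\mathbb R^n$, and let $\varphi$ be $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient, $\kappa>1$. Every complementary mixture satisfies

$$f(x^*)-f(\hat x)\le\frac{(\sqrt\kappa-1)^2}{\kappa+\sqrt\kappa}\,\gamma. \tag{10}$$

For every $\kappa>1$ there is a problem with $n=2$, $m=1$ and $\gamma>0$ in which equality holds and no feasible combination of the columns is better than $\hat x$.

**Proof** Scale so that $\mu=1$, and put $\theta=\sqrt\kappa$. Define $z$ by $\nabla\varphi(z)=\bar p$, and let $G=D(\hat x,z)$. By (8),

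$$\varphi(x^*)\ge\varphi(z)+\bar p\cdot(x^*-z)\ge\varphi(\hat x)-G.$$

It suffices to bound $G$. Put

$$d=y-\hat x,\quad e=p-\bar p,\quad h=\hat x-z,\quad v=\nabla\varphi(\hat x)-\bar p,\quad S=\frac{\kappa|h|^2+|v|^2}{2(\kappa-1)}.$$

Then $Ed=Ee=0$ and $E[d\cdot e]=\gamma$. Also $E[D(z,y)+D(y,\hat x)]=\gamma-G$. Applying (9) to both terms gives

$$\gamma-G\ge\frac{\kappa E|d|^2+E|e|^2-2\gamma}{\kappa-1}+S\ge\frac{2\gamma}{\theta+1}+S, \tag{11}$$

where we used $\kappa|d|^2+|e|^2\ge2\theta\, d\cdot e$. Next, $D(z,\hat x)=v\cdot h-G$, so (9) gives

$$G+S\le\frac{\kappa\,v\cdot h}{\kappa-1}\le\theta S. \tag{12}$$

From (12) and then (11),

$$G\le\Big(1-\frac1\theta\Big)(G+S)\le\frac{\theta-1}{\theta}\cdot\frac{\theta-1}{\theta+1}\,\gamma,$$

which proves (10).

For sharpness, prescribe the following data for a function $\psi$ on $\mathbb R^2$.

| Point | Value | Gradient |
|---|---|---|
| $z=(0,-1+1/\theta)$ | $0$ | $(0,0)$ |
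| $\hat x=(0,0)$ | $(\theta-1)^2/(\theta+1)$ | $(0,\theta-1)$ |
| $y_\pm=(\pm1,0)$ | $\frac12+\theta(\theta-1)/(\theta+1)$ | $(\pm\theta,0)$ |

Substitution gives equality in (9) for the ordered pairs $(z,y_\pm)$, $(y_\pm,\hat x)$ and $(z,\hat x)$. For two points with difference $\Delta x$ and gradient difference $\Delta p$, the sum of the two inequalities (9) is equivalent to

$$(\Delta p-\Delta x)\cdot(\kappa\Delta x-\Delta p)\ge0.$$

The left side is $(\theta-1)^3$ for $\{z,y_\pm\}$ and $\{y_\pm,\hat x\}$. It is positive for $\{z,\hat x\}$ and $\{y_+,y_-\}$, where $\Delta p=\theta\Delta x$. The two inequalities for the last pair coincide by symmetry. Hence all instances of (9) hold, and $\psi$ exists.

Take $\varphi(x)=\psi(x)+\theta x_1$, the constraint $x_1\ge0$, and $r=2\theta$. Then $y^\emptyset=y_-$, $y^{\{1\}}=y_+$ and $x^*=z$. Equal weights give the complementary mixture $\hat x$, with $\gamma=\theta$ and error $(\theta-1)^2/(\theta+1)$. This is equality in (10). Since $\partial\varphi/\partial x_1=\theta>0$ at $\hat x$, no point of $[\hat x,y_+]$ is better. ∎

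Now let $\varphi$ be *self-concordant with constant $\sigma\geq0$*. By this we mean that $\varphi$ is $C^3$, has positive definite Hessian, and satisfies

$$|\nabla^3\varphi(x)[h,h,h]|\le2\sigma\,(h\cdot\nabla^2\varphi(x)h)^{3/2}.$$

Quadratics have $\sigma=0$. Choose coordinates in which $\nabla^2\varphi(x^*)$ is the identity, so that $|\cdot|$ is the Hessian norm at $x^*$. Put $p^*=\nabla\varphi(x^*)$ and

$$\Delta(y)=(\nabla\varphi(y)-p^*)\cdot(y-x^*),\qquad e(y)=\nabla\varphi(y)-p^*-(y-x^*).$$

We use the following standard inequalities for $\sigma=1$ [10, Section 5.1]. With $\delta=|y-x^*|$, $\rho=|\nabla\varphi(y)-p^*|$ and $\omega(t)=t-\ln(1+t)$,

$$\Delta(y)\ge\frac{\delta^2}{1+\delta},\qquad D(y,x^*)\ge\omega(\delta),\qquad D(x^*,y)\ge\omega(\rho). \tag{13}$$

If $\delta<1$, then $D(y,x^*)\le\omega(-\delta)$, and the eigenvalues of $\nabla^2\varphi(y)$ lie between $(1-\delta)^2$ and $(1-\delta)^{-2}$.

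Some columns may stay far from $x^*$ however small $r$ is, so we need an estimate that holds on all of $X$.

**Lemma 6** For every $y\in X$, $|e(y)|\le3\sigma\Delta(y)$.

**Proof** The case $\sigma=0$ is immediate. Otherwise we replace $\varphi$ by $\sigma^2\varphi$ and assume $\sigma=1$. If $\delta\le1/2$, integrating the Hessian bound along $[x^*,y]$ gives

$$|e|\le\frac{\delta^2}{1-\delta}\le\frac{1+\delta}{1-\delta}\,\Delta\le3\Delta.$$

If $\delta>1/2$, then (13) gives $\delta\le3\Delta$ and $\omega(\delta)+\omega(\rho)\le\Delta$. Differentiation shows that $\omega(t)\ge t^2/(2+4t/3)$ for $t\ge0$. Therefore

$$|e|^2=\delta^2+\rho^2-2\Delta\le\tfrac43\max(\delta,\rho)\,\Delta\le\tfrac43(3\Delta+|e|)\Delta.$$

If $|e|>3\Delta$, the right side would be less than $\frac89|e|^2$, which is impossible. ∎

**Theorem 7** If $\varphi$ is self-concordant with constant $\sigma$, every complementary mixture satisfies

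$$|\hat x-x^*|\le3\sigma\gamma,\qquad f(x^*)-f(\hat x)\le9\sigma^2\gamma^2. \tag{14}$$

In particular, the error of the algorithm is at most $9\sigma^2n^2r^2$. No rule for forming feasible convex combinations of the $y^I$ achieves $o(r^2)$ on all such problems.

**Proof** By Theorem 3 and scaling we may take $\sigma=1$. Let $d=\hat x-x^*$. Feasibility of $\hat x$ gives $p^*\cdot d\ge0$, and (8) gives $\bar p\cdot d\le0$. Hence

$$E\Delta(y)=\gamma+(\bar p-p^*)\cdot d\le\gamma.$$

By Lemma 6, $|\bar p-p^*-d|\le3\gamma$. Taking the inner product with $d$ gives

$$p^*\cdot d+|d|^2\le3\gamma|d|, \tag{15}$$

so $|d|\le3\gamma$. If $\gamma\le1/6$, then $|d|\le1/2$ and $D(\hat x,x^*)\le\omega(-|d|)\le|d|^2$. The error is then at most the left side of (15), hence at most $9\gamma^2$. If $\gamma>1/6$, Theorem 3 bounds the error by $\gamma\le9\gamma^2$.

For the last assertion take the constraint $x_1\ge0$ and

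$$\varphi(x)=2x_1+x_2-\ln(x_2-x_1^2)=(x_1+1)^2+\omega(x_2-x_1^2-1),$$

which has $\sigma=1$. The optimum is $(0,1)$. The columns are $(-1,2)$ and $(s,1+s^2)$, where $s>0$ and $2s(s+1)=r$. A feasible point between them has $0\le x_1\le s$ and $x_2-x_1^2-1=(x_1+1)(s-x_1)$. Its error is at least

$$2x_1+\omega(s-x_1)\ge\omega(s)\sim r^2/8\quad\text{as } r\to0.\qquad∎$$

Comparable accuracy can be reached without pivoting. Put $I_1=\emptyset$ and

$$y_k=y^{I_k},\qquad x_k=\frac{y_1+\dots+y_k}{k},\qquad I_{k+1}=\{i\mid g_i(x_k)>0\}. \tag{16}$$

Switching according to violated constraints is an idea familiar from Polyak's subgradient method [11]. Let $\pi^*$ be an optimal multiplier vector, and set

$$G_i=\max\{0,\max_Ig_i(y^I)\},\qquad B=\sum_i\pi_i^*G_i,\qquad R=\max_I|y^I-x^*|.$$

**Theorem 8** If $\varphi$ is self-concordant with constant $\sigma$ and the columns maximize (3), then

$$g_i(x_k)\le\frac{G_i}{k},\qquad |x_k-x^*|\le3\sigma\Big(mr+\frac Bk\Big)+\sqrt{\frac{R^2+2B}{k}}. \tag{17}$$

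For quadratic $f$, therefore, $x_k\to x^*$ at every fixed $r$.

**Proof** The sum $kg_i(x_k)=\sum_{j\le k}g_i(y_j)$ decreases at the next step whenever it is positive. Otherwise it increases by at most $G_i$. This proves the first bound.

Let $S_k=k(x_k-x^*)$, $S_0=0$ and $M=R^2+2B$. By (4) and (16), $\nabla\varphi(y_{k+1})\cdot S_k\le0$. Also $-p^*\cdot S_k=k\pi^*\cdot g(x_k)\le B$. Since $y_{k+1}-x^*=\nabla\varphi(y_{k+1})-p^*-e(y_{k+1})$, we get

$$|S_{k+1}|^2\le|S_k|^2+2|S_k|\,|e(y_{k+1})|+M.$$

Induction gives $|S_k|\le\sum_{j\le k}|e(y_j)|+\sqrt{kM}$. Finally,

$$\Delta(y^I)=\gamma^I+\pi^I\cdot g(x^*)+\pi^*\cdot g(y^I)\le mr+\pi^*\cdot g(y^I),$$

so $\sum_{j\le k}\Delta(y_j)\le kmr+B$. Lemma 6 completes the proof. ∎

We close with curved constraints. Here it matters that Definition 1 uses $g_i(\hat x)$ rather than the linear row $\sum W_Ig_i(y^I)$. For example, with $f(x)=-(x-2)^2$ and $g(x)=x^2-1$, the columns are $2$ and a point $y$ with $1-y\sim r/2$. Every combination $x$ of these two that satisfies the linear row has $1-x\ge(1-y)/3$, so its error remains of order $r$.

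**Theorem 9** Let $X=\mathbb R^n$. Suppose that $\varphi$ is strongly convex, the $g_i$ are convex, all are $C^3$, and the gradients of the constraints active at $x^*$ are linearly independent. Then a complementary mixture of the maximizers of (3) exists for every $r$. As $r\to0$, all such mixtures satisfy

$$f(x^*)-f(\hat x)=O(r^2),\qquad|\hat x-x^*|=O(r),$$

with constants depending on the problem. Strict complementarity is not required.

**Proof** For $z\in[0,1]^m$ put

$$W_I(z)=\prod_{i\in I}z_i\prod_{i\notin I}(1-z_i),\qquad x(z)=\sum_IW_I(z)y^I.$$

By Brouwer's theorem, some $z$ equals the projection of $z+g(x(z))$ on the cube. If $g_i(x(z))>0$, then $z_i=1$. Every column with positive weight then has $g_i<0$, contrary to convexity. If $g_i(x(z))<0$, then $z_i=0$, and no set with positive weight contains $i$. So $x(z)$ is a complementary mixture.

Now take any complementary mixture with $r\le1$. Let $L(x,\pi)=\varphi(x)+\pi\cdot g(x)$, and let $\mu$ be the modulus of strong convexity. Since $y^I$ minimizes $L(\cdot,\pi^I)$,

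$$\varphi(y^I)-mr\le L(x,\pi^I)\quad\text{for all }x.$$

Taking $x=x^*$ gives $\varphi(y^I)\le\varphi(x^*)+mr$, so the columns are uniformly bounded. Taking $x=x^0$ bounds the multipliers. Strong convexity and feasibility of $\hat x$ give

$$E|y-x^*|^2\le2mr/\mu. \tag{18}$$

Thus $\hat x\to x^*$. For small $r$, (5) shows that every set with positive weight consists of constraints active at $x^*$. For these sets,

$$\sum_i(\pi_i^I-\pi_i^*)\nabla g_i(x^*)=\nabla_xL(x^*,\pi^I)-\nabla_xL(y^I,\pi^I)=O(|y^I-x^*|).$$

Linear independence gives $|\pi^I-\pi^*|=O(|y^I-x^*|)$. By (18), the pairs $(y^I,\pi^I)$ have variance $O(r)$ about their mean $(\hat x,\hat\pi)$.

The $C^2$ map $\nabla_xL$ vanishes at each pair. Expanding about the mean and averaging gives $\nabla_xL(\hat x,\hat\pi)=O(r)$. Since $\hat\pi\cdot g(\hat x)=0$,

$$\varphi(x^*)\ge\min_xL(x,\hat\pi)\ge\varphi(\hat x)-\frac{|\nabla_xL(\hat x,\hat\pi)|^2}{2\mu}=\varphi(\hat x)-O(r^2).$$

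The distance bound follows from strong convexity and feasibility of $\hat x$. ∎
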